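\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title[Linear functions along the heat flow]{Sharp total variation bounds for linear functions along the heat flow on the orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $O_t$ be stationary Brownian motion on $O(n,\mathbb{R})$, $n\ge5$, with time scaled so that linear functions relax at rate one, and let $A$ be a real matrix with $\Tr(AA^\top)=n$. For any two or more observation times with gaps at most one, we determine up to universal constants the total variation distance between the values of $\Tr(AO_t)$ and those of an Ornstein--Uhlenbeck process. In particular, for steps of length at most one, the exchangeable pair of Fulman and R\"ollin is at distance of exact order $\Tr((AA^\top)^2)/n^3\ge n^{-2}$ from the corresponding Gaussian pair. Whatever $A$ is, $m$ equally spaced observations on a unit interval are asymptotically Gaussian in this sense if and only if $m=o(n^2)$.
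\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $n\times n$ matrix with $\Tr(AA^\top)=n$, let $O$ be Haar distributed on $O(n,\mathbb{R})$, and put $W=\Tr(AO)$. D'Aristotile, Diaconis and Newman \cite{DDN} showed that $W$ is asymptotically standard normal, uniformly in $A$. Meckes \cite{Me} bounded the total variation error by $2\sqrt3/(n-1)$. Fulman and R\"ollin \cite{FR} lowered this to $2\sqrt2/(n-1)$, using the exchangeable pair $(W,W')$ that results from moving $O$ by the heat kernel. Here we ask how far normal approximation extends along their construction. How close to Gaussian is the pair itself, and for how many steps does the trajectory stay Gaussian?

Let $O_t$ be Brownian motion on $O(n,\mathbb{R})$ started from Haar measure, and let $W_t=\Tr(AO_t)$. We scale time so that $\ee[W_sW_t]=e^{-|s-t|}$. One unit of our time is $2/(n-1)$ units in \cite{FR}. Let $X_t$ be the stationary Ornstein--Uhlenbeck process with the same covariance. For times $0=t_0<\dots<t_m$ put
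\[ d=d_{TV}\big((W_{t_0},\dots,W_{t_m}),(X_{t_0},\dots,X_{t_m})\big), \]
and
\begin{equation}\label{eta}
\kappa=\frac{\Tr((AA^\top)^2)}{n^3},\qquad N=\sum_{i,j=0}^m e^{-|t_i-t_j|},\qquad \eta^2=(m+1)\kappa^2+\frac{N}{n^4}.
\end{equation}
The number $\kappa$ ranges from $n^{-2}$, when $A$ is orthogonal, to $n^{-1}$, when $A$ has rank one. We prove that there are universal constants $c,C>0$ such that, for all $n\ge5$ and all $A$,
\begin{equation}\label{main}
c\min(1,\eta)\le d\le C\eta .
\end{equation}
The upper bound holds for all sets of times. The lower bound holds when $m\ge1$ and all gaps $t_j-t_{j-1}$ are at most one. Under these two conditions, \eqref{main} has the following consequences.
\begin{enumerate}
\item The worst case over $A$ has order $\min(1,\sqrt m/n)$.
\item The pair $(W,W')$ is at distance of order $\kappa$ from its Gaussian counterpart, however short the step. No choice of $A$ brings it closer than $c/n^2$.
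\item With unit steps, $d\to0$ if and only if $m=o(\kappa^{-2})$. This means $o(n^2)$ steps for a single entry and $o(n^4)$ steps for the trace.
\item With $m$ equal steps on $[0,1]$, $d\to0$ if and only if $m=o(n^2)$. This threshold is the same for every $A$.
\end{enumerate}

The error term in \cite{FR} is governed by $T=(\Tr((AO)^2)-1)/(n-1)$, whose standard deviation is asymptotic to $\sqrt2/n$ for every $A$. For a single observation this can greatly overstate the error. But $2(1-T)$ is the rate of quadratic variation of $W_t$, so $T$ correlates the squares of all increments made within a unit of time. This produces the term $N/n^4$ in \eqref{eta}, which no choice of $A$ removes.

Much is known about a single observation. The order $1/n$ is sharp in the worst case \cite{Me}. For $A=I$, Stein \cite{St2} proved a rate faster than any power of $n$ and Johansson \cite{J} an exponential rate. Courteaut, Johansson and Lambert \cite{CJL} gave nearly matching super-exponential upper and lower bounds on each component of the group. Statement (2) shows that this behaviour is lost as soon as a second, nearby time is observed. Their result also shows that our lower bound needs some restriction on the gaps, since distant observations are almost independent given the determinant. On the unitary group, Keating, Mezzadri and Singphu \cite{KMS} obtained the total variation rate $n^{-2+b+o(1)}$ when the largest squared singular value of $A$ has order $n^b$, $0\le b<1$.

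For several observations, the closest work we know is that of Benaych-Georges \cite{BG}. He proves weak convergence of linear functions of unitary Brownian motion to Gaussian processes, and notes that the orthogonal case is similar. L\'evy and Ma\"ida \cite{LM} prove central limit theorems for spectral statistics under the heat kernel, also at several times. Chatterjee and Meckes \cite{CM} bound the Wasserstein error for $k$ orthonormal linear functions of one Haar matrix by a multiple of $k/n$, which is informative for $k=o(n)$. We know of no earlier total variation rate, upper or lower, for the trajectory.

Our proof iterates Stein's identity, an idea found in \cite{Ba} and \cite{St2}. Each step uses an integration by parts of Bismut's type \cite{Bi}, combined with Stein's equation in the manner of \cite{NP}. We also stop a likelihood ratio, a classical device in the comparison of laws of processes \cite[Chapter V]{JS}. Together these make the errors from different steps add in squares, and they exhibit $T$ as an effect of second order.

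Section \ref{mom} recalls some moments from \cite{FR} and facts about Stein's equation. Section \ref{heat} contains the estimates we need for the heat kernel. Section \ref{results} proves the two halves of \eqref{main}.

\section{Moments, Hermite polynomials and Stein's equation}\label{mom}

Throughout, $n\ge5$ and $\eps=1/(n-1)$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if also $y\lesssim x$. The law of stationary Brownian motion is invariant under left and right translations. By the singular value decomposition we may therefore take $A$ diagonal, with entries $a_i\ge0$. Then $n^{-1}\le\sqrt\kappa$ and
\begin{equation}\label{powers}
\Tr A\le n,\quad \Tr A^2=n,\quad \Tr A^3\le n^2\sqrt\kappa,\quad \Tr A^4=n^3\kappa,\quad \Tr A^6\le n^3 .
\end{equation}
Put $M=OA$ and $p_k=\Tr(M^k)$. We use the following functions on the group:
\[ W=p_1,\qquad V=p_1^2-1,\qquad Y=p_2-1,\qquad T=\eps Y,\qquad S=\eps^2\Tr(A^3O). \]

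An odd polynomial in the entries of $O$ has mean zero. A polynomial of degree at most four has the same mean on both components of the group, because each monomial omits some row, and the sign of that row can be reversed.

The proofs of Lemmas 4.3 and 4.4 of \cite{FR} use zonal polynomials to show that $\ee p_1^2=\ee p_2=1$ and
\[ \ee[p_2p_1^2]=\frac{n^2+2\Tr A^4}{n^2+2n},\qquad \ee p_1^4=\ee p_2^2=\frac{n^2+2\Tr A^4}{n^2+2n}+\frac{2(n^2-\Tr A^4)}{n^2-n}. \]
Rearranging gives the following lemma.

\begin{lemma}\label{four}
Let $\theta=2(\Tr A^4-n)/(n^2+2n)$ and $v=2-3\eps\theta$. Then
\[ \ee Y=\ee V=0,\qquad \ee[YV]=\theta,\qquad \ee Y^2=\ee V^2=v. \]
Moreover $1\le v\le2$ and $\kappa-n^{-2}\le\eps\theta\le2\kappa$.
\end{lemma}

Let $\gamma$ denote standard Gaussian measure in any dimension, and $H_r$ the monic Hermite polynomials. For bounded measurable $g$ on $\mathbb{R}$, put $\hat g_r=\frac1{r!}\int gH_r\,d\gamma$. The bounded solution of Stein's equation $f'-xf=g-\hat g_0$ is
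\[ f(x)=e^{x^2/2}\int_{-\infty}^x(g(y)-\hat g_0)e^{-y^2/2}dy=-e^{x^2/2}\int_x^\infty(g(y)-\hat g_0)e^{-y^2/2}dy. \]
Define $\cB g=-f$ and $\cA g=g-\hat g_0+xf$, so that $\cA g=f'$ almost everywhere.

\begin{lemma}\label{stein}
The operators $\cA$ and $\cB$ annihilate constants and are contractions of $L^2(\gamma)$. Acting coordinatewise on bounded functions with values in a Euclidean space, they have norm at most $4$ for the supremum norm. The Gaussian means of $\cB g$, $\cA g$ and $\cB\cA g$ are $\hat g_1$, $-\hat g_2$ and $-2\hat g_3$.
\end{lemma}

\begin{proof}
Since $H_{r-1}'-xH_{r-1}=-H_r$, we have
\[ \cB g=\sum_{r\ge1}\hat g_rH_{r-1},\qquad \cA g=-\sum_{r\ge2}(r-1)\hat g_rH_{r-2}. \]
As $\int H_r^2\,d\gamma=r!$, this gives everything except the supremum bounds. Put $K=\sup|g-\hat g_0|$. Taking norms inside the integrals for $f$ gives Stein's bounds $|f|\le\sqrt{\pi/2}\,K$ and $|xf(x)|\le K$ \cite{Stn}, also for vector valued $g$.
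\end{proof}

\section{Heat kernel and Brownian motion on the orthogonal group}\label{heat}

For $i<j$ let $E_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$ and zeros elsewhere. Put $\partial_{ij}f(O)=\frac{d}{dx}f(e^{xE_{ij}}O)|_{x=0}$, and
\[ L=\eps\sum_{i<j}\partial_{ij}^2,\qquad \Gamma(f,g)=\eps\sum_{i<j}\partial_{ij}f\,\partial_{ij}g,\qquad P_t=e^{tL}. \]
Thus $L$ is $2\eps$ times the Laplacian of \cite{FR}. The process $O_t$ is the stationary reversible diffusion with generator $L$. Given its past up to time $u$, its future has the law of $O_u$ times a Brownian motion started at the identity. The covariation of $f(O_t)$ and $g(O_t)$ is $2\Gamma(f,g)(O_t)\,dt$.

In the metric for which the $E_{ij}$ are orthonormal, the Ricci curvature is $(n-2)/2$. By the Bakry--\'Emery criterion \cite{BGL}, $L$ has spectral gap at least $\eps(n-2)/2\ge1/3$ on each component. Applying the Poincar\'e inequality to $f,f^2,f^4,f^8$ in turn, and using H\"older's inequality, gives
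\begin{equation}\label{poin}
\|f\|_p\lesssim\|\Gamma(f,f)^{1/2}\|_p\qquad(p=2,4,8,16)
\end{equation}
whenever $f$ is smooth and has mean zero on each component.

Lemma \ref{semi} describes how the functions of Section \ref{mom} evolve.

\begin{lemma}\label{semi}
\begin{enumerate}
\item $P_sW=e^{-s}W$, $P_sS=e^{-s}S$ and $\Gamma(W,W)=1-T$.
\item $L(Y\pm V)=-(2\pm2\eps)(Y\pm V)$. Hence
\[ P_sY=e^{-2s}\big[\cosh(2\eps s)Y-\sinh(2\eps s)V\big], \]
and the same holds with $Y$ and $V$ interchanged.
\item $P_sT=\alpha_sT+\alpha_s'\eps^2V$, where $|\alpha_s|+|\alpha_s'|\lesssim e^{-s}$.
\item $\Gamma(T,W)=2S-2\eps^2p_3$ and $\Gamma(V,W)=2W(1-T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_{ij}M=E_{ij}M$, and for any matrix $B$,
\begin{equation}\label{cas}
\sum_{i<j}\Tr(E_{ij}B)E_{ij}=B^\top-B,\qquad \sum_{i<j}E_{ij}BE_{ij}=B^\top-\Tr(B)I.
\end{equation}
It follows that $L\Tr(BO)=-\Tr(BO)$, that
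\begin{equation}\label{gam}
\Gamma(p_k,p_l)=kl\eps\big[\Tr(M^k(M^l)^\top)-p_{k+l}\big],
\end{equation}
and that
\[ Lp_1^2=-2p_1^2+2\eps(n-p_2),\qquad Lp_2=-2p_2+2\eps(n-p_1^2). \]
Since $M^\top M=A^2$, these give parts 1, 2 and 4. Part 3 follows from part 2 because $2\eps\le1/2$.
\end{proof}

The next lemma bounds their sizes uniformly in $A$.

\begin{lemma}\label{norms}
The norms $\|W\|_{16}$, $\|Y\|_{16}$, $\|p_3\|_2$ and $n\|S\|_4$ are bounded by a universal constant. Consequently
\begin{equation}\label{gamT}
\|\Gamma(P_sT,W)-2\alpha_sS\|_2\lesssim e^{-s}n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
For $f=\Tr(BO)$, \eqref{cas} gives $\Gamma(f,f)\le2\eps\|B\|_{HS}^2$. By \eqref{poin} and \eqref{powers} this settles $W$ and $S$, and shows that $\|O_{ij}\|_{16}\lesssim n^{-1/2}$.

By \eqref{gam}, $\Gamma(p_k,p_k)\le2k^2\eps\|M^k\|_{HS}^2$. The $L^8$ norm of $\|M^2\|_{HS}^2=\sum a_i^2a_j^2O_{ij}^2$ is $\lesssim n$, so \eqref{poin} bounds $Y$. Next, $\|M^3\|_{HS}^2=\sum a_i^2a_j^2(OAO)_{ij}^2$. Sign changes of rows remove the cross terms in the following expectation:
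\[ \ee(OAO)_{ij}^2=\sum_ka_k^2\,\ee[O_{ik}^2O_{kj}^2]\lesssim n^{-1}. \]
So $\ee\|M^3\|_{HS}^2\lesssim n$, and \eqref{poin} bounds $p_3$. Finally, \eqref{gamT} follows from parts 3 and 4 of Lemma \ref{semi}.
\end{proof}

The lower bound will need a fourth moment inequality for sums along the path.

\begin{lemma}\label{mix}
Let $s_0<\dots<s_K$ have gaps at least one. Let $G_l$ be a polynomial of degree at most four in finitely many $W_t$ with $s_{l-1}\le t\le s_l$. Then
\[ \Big\|\sum_{l=1}^K(G_l-\ee G_l)\Big\|_4^2\lesssim\sum_{l=1}^K\|G_l\|_4^2. \]
The same holds with $X$ in place of $W$.
\end{lemma}

\begin{proof}
We may assume $\ee G_l=0$. Let $\mathcal F_l$ be generated by the path of $O$ up to time $s_l$ if $l\ge0$, and by $\det O_0$ if $l<0$. Then $\ee[G_l|\mathcal F_{l-1}]=\phi(O_{s_{l-1}})$ for a polynomial $\phi$ of degree at most four, which has mean zero on each component. The spectral gap and interpolation between $L^2$ and $L^\infty$ give $\|P_t\phi\|_4\le2e^{-t/6}\|\phi\|_4$. Hence $G_l=\sum_{r\ge0}d_{l,r}$, where
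\[ d_{l,r}=\ee[G_l|\mathcal F_{l-r}]-\ee[G_l|\mathcal F_{l-r-1}],\qquad \|d_{l,r}\|_4\lesssim e^{-r/6}\|G_l\|_4. \]
For fixed $r$ these are martingale differences in $l$. Apply Burkholder's inequality and sum over $r$. For $X$ the proof is the same, with $\mathcal F_l$ trivial for $l<0$.
\end{proof}

\section{Main results}\label{results}

We first pass to innovations. Put $\xi_0=W_{t_0}$ and $\sigma_0=1$, and for $j\ge1$ put
\[ \delta_j=t_j-t_{j-1},\qquad \sigma_j^2=1-e^{-2\delta_j},\qquad \xi_j=\frac{W_{t_j}-e^{-\delta_j}W_{t_{j-1}}}{\sigma_j}. \]
The same invertible linear map turns the $X_{t_j}$ into independent standard normals. So $d=d_{TV}(\mu,\gamma)$, where $\mu$ is the law of $(\xi_0,\dots,\xi_m)$.

Let $\ee_j$ denote conditional expectation given the path of $O$ up to $t_j$, and let $\ee_{-1}=\ee$. The heat kernel has a density, and $W$ is real analytic and nonconstant on each component. Hence each $\xi_j$ has a density given the past, and $\mu$ has a density $\ell$ with respect to $\gamma$. The Hellinger distance, defined by $d_H^2=\int(\sqrt\ell-1)^2d\gamma$, satisfies $d\le d_H$.

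The next three lemmas concern a single step $j$, and we drop its index. If $j\ge1$ we shift time so that the step is $[0,\delta]$, and we let $\pi=\pi_j$ be the probability measure $2\sigma^{-2}e^{-2(\delta-u)}du$ on this interval. Then
\begin{equation}\label{mart}
\xi=\frac1\sigma\int_0^\delta e^{-(\delta-u)}(dW_u+W_u\,du)
\end{equation}
is the terminal value of a martingale with quadratic variation $(1-T(O_u))\pi(du)$. Since $0\le1-T\le3$, we have $\|\xi\|_{16}\lesssim1$.

A \emph{polynomial functional} will mean a finite sum of integrals of polynomials in $O_{u_1},\dots,O_{u_r}$ against finite signed measures on $[0,\delta]^r$. For such a functional $U$, define
\[ DU=\frac{d}{dx}U\big((e^{x\Theta_t}O_t)_{t\le\delta}\big)\Big|_{x=0},\qquad \Theta_t=\frac{2\eps}{\sigma}\int_0^te^{-(\delta-u)}(M_u^\top-M_u)\,du, \]
where $M_u=O_uA$. If $j=0$, the functionals are the polynomials in $O_{t_0}$. We then use $\Theta=\eps(M^\top-M)$, so that $DU=\Gamma(U,W)$, and we read $O_\delta$ as $O_{t_0}$. In both cases $D$ is a derivation of the algebra of polynomial functionals. Put
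\[ R=1-D\xi. \]
For $j=0$ we have $R=T$, and the case $U=1$ of the next lemma is the identity in Lemma 4.5 of \cite{FR}.

\begin{lemma}\label{ibp}
Let $U$ be a polynomial functional and $g$ a bounded measurable function. Then $\ee_{j-1}[\xi U]=\ee_{j-1}[DU]$, and
\[ \ee_{j-1}[Ug(\xi)]=\hat g_0\,\ee_{j-1}U+\ee_{j-1}\big[UR\,\cA g(\xi)+DU\,\cB g(\xi)\big]. \]
\end{lemma}

\begin{proof}
We claim that $\ee_{j-1}[\xi F]=\ee_{j-1}[DF]$ for every smooth function $F$ of $O_{u_1},\dots,O_{u_r}$. For $j=0$ this is $\ee[(-LW)F]=\ee\,\Gamma(W,F)$.

Let $j\ge1$, and let $F_u$ be the conditional expectation of $F$ given the path up to $u$. Multiplying $O_u$ on the left multiplies the whole future on the left. So the derivative $\partial_{ab}F_u$ in the current position is the conditional expectation of $\sum_{l:u_l>u}\partial_{ab}^{(l)}F$, where $\partial_{ab}^{(l)}$ acts on the $l$th argument. Computing the covariation with \eqref{mart} gives
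\[ \ee_{j-1}[\xi F]=\frac{2\eps}\sigma\sum_l\ee_{j-1}\int_0^{u_l}e^{-(\delta-u)}\sum_{a<b}\Tr(E_{ab}M_u)\,\partial_{ab}^{(l)}F\,du. \]
By \eqref{cas} this is $\ee_{j-1}[DF]$, as claimed.

By Fubini's theorem, for smooth $f$,
\[ \ee_{j-1}[\xi Uf(\xi)]=\ee_{j-1}[DU\,f(\xi)+U(1-R)f'(\xi)]. \]
Since $\xi$ has a conditional density, mollification extends this to bounded Lipschitz $f$. Taking $f=1$ gives the first assertion, and taking $f=-\cB g$ gives the second.
\end{proof}

Lemma \ref{size} bounds the terms that arise when this identity is iterated.

\begin{lemma}\label{size}
Let $s\ge0$ and $U=(P_sT)(O_\delta)$. Then
\begin{enumerate}
\item $\|R\|_4\lesssim n^{-1}+\sigma\sqrt\kappa\lesssim\sqrt\kappa$.
\item $|DR|\lesssim\sqrt\kappa$ and $|D^2R|\lesssim\kappa$.
\item $|DU|\lesssim e^{-s}\sigma\sqrt\kappa$, $|D^2U|\lesssim e^{-s}\sigma\kappa$ and $|D(S(O_\delta))|\lesssim\sigma\kappa$.
\end{enumerate}
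\end{lemma}

\begin{proof}
For $j=0$, part 1 is in Lemma \ref{norms}. For $j\ge1$ put $B_u=A(M_u^\top-M_u)$ and
\[ \zeta_u=\Tr(B_uO_\delta)-e^{-(\delta-u)}\Tr(B_uO_u). \]
Since $D\xi=\sigma^{-1}\Tr(\Theta_\delta M_\delta)$ and $\eps\Tr(B_uO_u)=1-T(O_u)$, we get
\begin{equation}\label{R}
R=\int T(O_u)\,\pi(du)-\frac{2\eps}{\sigma^2}\int_0^\delta e^{-(\delta-u)}\zeta_u\,du.
\end{equation}
Given the path up to $u$, the variable $\zeta_u$ is the terminal value of a centered martingale with quadratic variation at most $2\eps\sigma^2\|B_u\|_{HS}^2\le8\eps\sigma^2\Tr A^4$. Thus $\eps\|\zeta_u\|_4\lesssim\sigma\sqrt\kappa$. As $\int_0^\delta e^{-(\delta-u)}du\le\sigma^2$, part 1 follows.

Now let $Q$ be the trace of a word of length $r$ in the letters $M_u$ and $M_u^\top$, taken at any times. H\"older's inequality for Schatten norms gives $|Q|\le\Tr A^r$. We have $DM_t=\Theta_tM_t$ and $DM_t^\top=-M_t^\top\Theta_t$. So $DQ$ is an integral of traces of words of length $r+1$, against a signed measure of total mass at most $4r\sigma\eps$ in absolute value. Therefore
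\[ |D^kQ|\lesssim(\sigma\eps)^k\Tr A^{r+k}\qquad(r+k\le4). \]
Apply this and \eqref{powers} to $W$, $p_2$ and $\Tr(MM^\top M)=\Tr(A^3O)$, evaluated at $O_\delta$. We obtain
\[ |DW|\lesssim\sigma,\qquad |D^2W|\lesssim\sigma^2\sqrt\kappa,\qquad |D^3W|\lesssim\sigma^3\kappa, \]
\[ |DT|\lesssim\sigma\sqrt\kappa,\qquad |D^2T|\lesssim\sigma^2\kappa,\qquad |DS|\lesssim\sigma\kappa. \]
Part 2 follows because $R=1-\sigma^{-1}DW$. The product rule, $|W|\le n$ and $n^{-1}\le\sqrt\kappa$ show that $\eps^2V$ obeys the two bounds displayed for $T$. Part 3 then follows from part 3 of Lemma \ref{semi}.
\end{proof}

The leading terms can all be expressed through the two functions $T$ and $S$.

\begin{lemma}\label{cond}
Let $j\ge1$, $s\ge0$ and $U=(P_sT)(O_\delta)$. Evaluating functions at the start of the step, we have
\begin{equation}\label{H2}
\ee_{j-1}R=-\ee_{j-1}H_2(\xi)=\int P_uT\,\pi(du).
\end{equation}
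Moreover there are numbers with $|c_1|,|c_2|\lesssim1$ and $|c_3|\lesssim\sigma e^{-s-\delta}$ such that
\[ \|\ee_{j-1}R-c_1T\|_2\lesssim n^{-2},\qquad \|\ee_{j-1}DR-c_2S\|_2\lesssim n^{-2}, \]
\[ \|\ee_{j-1}DU-c_3S\|_2\lesssim e^{-s}n^{-2}. \]
\end{lemma}

\begin{proof}
Equation \eqref{H2} follows from $\ee_{j-1}\xi^2=\ee_{j-1}D\xi$ and \eqref{R}. Part 3 of Lemma \ref{semi} then gives the first estimate.

For any $r\ge0$, computing a covariation with \eqref{mart} gives
\[ \ee_{j-1}[\xi T(O_r)]=\frac2\sigma\int_0^{\min(r,\delta)}e^{-(\delta-u)}P_u\Gamma(P_{r-u}T,W)\,du. \]
Insert \eqref{gamT} and use $P_uS=e^{-u}S$. The result is a multiple of $S$, with coefficient of size $\lesssim\sigma e^{-r}$, plus an error of $L^2$ norm $\lesssim n^{-2}e^{-(r-\delta)_+}$. Since $\ee_{j-1}DU=\ee_{j-1}[\xi T(O_{\delta+s})]$, the third estimate follows. So does the second, because Lemma \ref{ibp} and It\^o's formula for $\xi^3$ give
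\[ \ee_{j-1}DR=-\ee_{j-1}[\xi D\xi]=-\tfrac12\ee_{j-1}\xi^3=\tfrac32\int\ee_{j-1}[\xi T(O_u)]\,\pi(du).\qedhere \]
\end{proof}

Next we choose a test function on $\mathbb{R}^{m+1}$. Let $\ell_j$ be the density of $(\xi_0,\dots,\xi_j)$ with respect to $\gamma$, so that $\ell_m=\ell$. Let $\tau$ be the first $j$ with $\ell_j>2$, and let $\tau=\infty$ if there is none. Put $h=1$ on $\{\tau<\infty\}$ and $h=\ell-1$ on $\{\tau=\infty\}$. Then $|h|\le1$, and we set
\[ J=\int h\,d(\mu-\gamma)=(\mu-\gamma)(\tau<\infty)+\int_{\tau=\infty}(\ell-1)^2d\gamma. \]
Since $\mu(\tau=j)\ge2\gamma(\tau=j)$ for every $j\le m$, we have
\begin{equation}\label{J}
\int h^2d\gamma\le J,\qquad \mu(\tau<\infty)\le2J,\qquad d_H^2\le3J.
\end{equation}

For $-1\le j\le m$ and a multi-index $\beta$ supported in $\{j+1,\dots,m\}$, put
\[ h_{j,\beta}(x_0,\dots,x_j)=\int h(x)\prod_{k>j}\frac{H_{\beta_k}(x_k)}{\beta_k!}\,\gamma(dx_k). \]
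If $g=h_{j,\beta}$ is viewed as a function of $x_j$, then $\hat g_r=h_{j-1,\beta+re_j}$, where $e_j$ is the $j$th unit multi-index. Let $\mathcal I_j$ consist of those $\beta$ as above which have at most two nonzero entries, none larger than $3$. For $j\ge0$ define
\[ w_{j,\beta}^2=\sum_{\cK}\int(\cK h_{j,\beta})^2\,d\mu. \]
Here $\cK$ acts in the variable $x_j$. It runs over the words of length $1$, $2$ or $3$ in $\cA,\cB$ and over the three maps $g\mapsto\hat g_r$, $r=1,2,3$.

The following lemma is what makes the errors add in squares. The stopping lets us pass from $\gamma$, where orthogonality is available, to $\mu$.

\begin{lemma}\label{square}
$\displaystyle\sum_{j=0}^m\sum_{\beta\in\mathcal I_j}w_{j,\beta}^2\lesssim J$.
\end{lemma}

\begin{proof}
Fix $\cK$ and put $\psi_j=\sum_{\beta\in\mathcal I_j}(\cK h_{j,\beta})^2$. Bessel's inequality gives $\sum_\beta h_{j,\beta}^2\le1$ pointwise. Hence $\psi_j\lesssim1$, by the vector valued bound in Lemma \ref{stein} or, for $g\mapsto\hat g_r$, directly. On $\{\tau<j\}$ the function $h_{j,\beta}$ is constant in $x_j$, so $\psi_j=0$ there. On $\{\tau>j\}$ we have $\ell_j\le2$. Thus
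\[ \int\psi_j\,d\mu\lesssim\int\psi_j\,d\gamma+\mu(\tau=j). \]

Let $c_\nu$ be the coefficients of $h$ in the orthonormal Hermite basis of $L^2(\gamma)$. Since $\cK$ is a contraction that annihilates constants, $\int\psi_j\,d\gamma\le\sum c_\nu^2$. This sum is over those $\nu$ with $\nu_j\ne0$ and at most two nonzero entries after position $j$. Each $\nu$ occurs for at most three values of $j$. Summing over $j$ and using \eqref{J} completes the proof.
\end{proof}

For a function $f$ on the group and $j\ge0$, put
\[ \Lambda_{j,\beta}(f)=\ee\big[f(O_{t_j})\,h_{j,\beta}(\xi_0,\dots,\xi_j)\big],\qquad b_j=n^{-2}+\sigma_j\kappa. \]
Set $\Lambda_{-1,0}(1)=\int h\,d\gamma$, and read every other term containing $\Lambda_{-1,\cdot}$ as zero. Then $J=\Lambda_{m,0}(1)-\Lambda_{-1,0}(1)$. Lemma \ref{rec} removes one step at a time.

\begin{lemma}\label{rec}
For $0\le j\le m$, $\beta\in\mathcal I_j$ and $s\ge0$,
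\begin{align}
|\Lambda_{j,0}(1)-\Lambda_{j-1,0}(1)|&\lesssim|\Lambda_{j-1,2e_j}(T)|+|\Lambda_{j-1,3e_j}(S)|+\kappa w_{j,0},\label{ra}\\
|\Lambda_{j,\beta}(P_sT)-\Lambda_{j-1,\beta}(P_{s+\delta_j}T)|&\lesssim\sigma_je^{-s-\delta_j}|\Lambda_{j-1,\beta+e_j}(S)|+e^{-s}b_jw_{j,\beta},\label{rb}\\
|\Lambda_{j,\beta}(S)-e^{-\delta_j}\Lambda_{j-1,\beta}(S)|&\lesssim b_jw_{j,\beta}.\label{rc}
\end{align}
\end{lemma}

\begin{proof}
Condition on the past and take $g=h_{j,\beta}(\xi_0,\dots,\xi_{j-1},\cdot\,)$, evaluated at $\xi_j$. For $\beta=0$, three applications of Lemma \ref{ibp} give
\begin{align*}
\ee_{j-1}g={}&\hat g_0-\hat g_2\,\ee_{j-1}R-2\hat g_3\,\ee_{j-1}DR\\
&+\ee_{j-1}\big[R^2\cA^2g+R\,DR\,\cA\cB\cA g+D^2R\,\cB^2\cA g\big].
\end{align*}
By Lemma \ref{size}, each of $R^2$, $R\,DR$ and $D^2R$ has $L^2$ norm $\lesssim\kappa$. Taking expectations, and using Lemma \ref{cond} and the Cauchy--Schwarz inequality, gives \eqref{ra}.

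For $U=(P_sT)(O_{t_j})$, two applications of Lemma \ref{ibp} give
\begin{align*}
\ee_{j-1}[Ug]={}&\hat g_0\,\ee_{j-1}U+\hat g_1\,\ee_{j-1}DU\\
&+\ee_{j-1}\big[UR\,\cA g+R\,DU\,\cA\cB g+D^2U\,\cB^2g\big].
\end{align*}
Here $\|UR\|_2\lesssim e^{-s}n^{-1}(n^{-1}+\sigma_j\sqrt\kappa)\le e^{-s}b_j$. The $L^2$ norms of $R\,DU$ and $D^2U$ are $\lesssim e^{-s}\sigma_j\kappa$. With Lemma \ref{cond} this gives \eqref{rb}.

For $U=S(O_{t_j})$, one application gives \eqref{rc}, since $\|UR\|_2+\|DU\|_2\lesssim b_j$ by Lemmas \ref{norms} and \ref{size}.

When $j=0$, Lemma \ref{cond} is not needed. In that case $R=T$, $P_sT$ and $S$ have mean zero, while $\ee DR=\ee[WT]$ and $\ee D(P_sT)=\ee[WP_sT]$ vanish by parity.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{upper}
For $n\ge5$, any $A$ with $\Tr(AA^\top)=n$, and any times $0=t_0<\dots<t_m$ with $m\ge0$, we have $d\le d_H\lesssim\eta$.
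\end{theorem}

\begin{proof}
Summing \eqref{ra} gives
\[ J\lesssim\kappa\sum_{k=0}^mw_{k,0}+\sum_{l=0}^{m-1}\big(|\Lambda_{l,2e_{l+1}}(T)|+|\Lambda_{l,3e_{l+1}}(S)|\big). \]
Iterating \eqref{rc} gives, for $\beta\in\mathcal I_l$,
\[ |\Lambda_{l,\beta}(S)|\lesssim\sum_{i\le l}e^{-(t_l-t_i)}b_iw_{i,\beta}. \]
Now sum \eqref{rb} over $j\le l$ with $s=t_l-t_j$, and insert the last bound. This yields
\[ |\Lambda_{l,2e_{l+1}}(T)|\lesssim\sum_{i\le l}e^{-(t_l-t_i)}b_i\Big(w_{i,2e_{l+1}}+\sum_{i<j\le l}\sigma_jw_{i,e_j+2e_{l+1}}\Big). \]
In the resulting bound for $J$, each $w_{i,\beta}$ occurs at most once, and always with $\beta\in\mathcal I_i$. The Cauchy--Schwarz inequality and Lemma \ref{square} therefore give
\[ J^2\lesssim J\Big[(m+1)\kappa^2+\sum_{0\le i\le l<m}e^{-2(t_l-t_i)}b_i^2\Big(1+\sum_{i<j\le l}\sigma_j^2\Big)\Big]. \]

Since $\sigma_j^2\le2\delta_j$ for $j\ge1$, the sum over $i,l$ is
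\[ \lesssim\sum_{0\le i\le l<m}e^{-(t_l-t_i)}(n^{-4}+\sigma_i^2\kappa^2). \]
Also $\sigma_i^2\le2(1-e^{-\delta_i})$ for $i\ge1$, so telescoping gives $\sum_{i\le l}e^{-(t_l-t_i)}\sigma_i^2\le2$ for each $l$. Hence $J\lesssim\eta^2$, and \eqref{J} finishes the proof.
\end{proof}

For the lower bound we use statistics of degree four whose Gaussian means are zero. One of them involves the backward innovations
\[ \tilde\xi_j=(W_{t_{j-1}}-e^{-\delta_j}W_{t_j})/\sigma_j. \]
Lemma \ref{means} estimates their means on the group.

\begin{lemma}\label{means}
Suppose that $m\ge1$ and all $\delta_j\le1$.
\begin{enumerate}
\item There is a universal $C_0\ge1$ such that, if $\kappa\ge C_0n^{-2}$, then
\[ -\ee[H_2(W_{t_{k-1}})H_2(\xi_k)]\asymp\kappa\qquad(1\le k\le m). \]
\item If $1\le j<k\le m$ and $t_k-t_{j-1}\le5$, then $\ee[H_2(\tilde\xi_j)H_2(\xi_k)]\asymp n^{-2}$.
\item There is a number $\lambda$ with $|\lambda|\lesssim1$ such that $\ee[H_4(\xi_1)-\lambda H_4(\xi_0)]\asymp n^{-2}$.
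\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{H2} and Lemmas \ref{four} and \ref{semi}, the left side of part 1 equals
\[ \eps\int e^{-2u}\big[\theta\cosh(2\eps u)-v\sinh(2\eps u)\big]\pi_k(du). \]
The first term is $\asymp\eps\theta$, and the second has size $\lesssim n^{-2}$. Since $\kappa-n^{-2}\le\eps\theta\le2\kappa$, part 1 follows.

Apply \eqref{H2} forwards to $\xi_k$ and, by reversibility, backwards to $\tilde\xi_j$. The mean in part 2 is then
\[ \iint\ee\big[T\,P_{u+u'+t_{k-1}-t_j}T\big]\,\pi_j(du)\,\pi_k(du'). \]
By Lemma \ref{semi}, $T$ is a sum of two orthogonal eigenfunctions of $-L$ with eigenvalues in $[0,3]$. So $\eps^2ve^{-3s}\le\ee[TP_sT]\le\eps^2v$, which proves part 2.

For part 3 write $\delta=\delta_1$, $\rho=e^{-\delta}$, $x=2\eps\delta$ and $q=\ee H_4(\xi_0)=v-2=-3\eps\theta$. The joint cumulants of $(W_{t_0},W_{t_1})$ of types $(4,0)$ and $(0,4)$ equal $q$. Those of types $(3,1)$ and $(1,3)$ equal $\rho q$. The one of type $(2,2)$ is
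\[ \ee[VP_\delta V]-2\rho^2=\rho^2\Big[v(\cosh x-1)+q\Big(1+\frac{\sinh x}{3\eps}\Big)\Big]. \]
Expanding the fourth cumulant of $\xi_1$ gives
\[ \ee H_4(\xi_1)=\frac{6\rho^4v(\cosh x-1)}{\sigma_1^4}+\lambda q,\qquad \lambda=\frac{1-4\rho^2+3\rho^4+2\rho^4\eps^{-1}\sinh x}{\sigma_1^4}. \]
As a function of $\delta\in[0,1]$, the numerator of $\lambda$ vanishes at $0$ together with its first derivative. Its second derivative is bounded uniformly in $n$. Since $\sigma_1^4\asymp\delta^2$, we get $|\lambda|\lesssim1$, and the first term in $\ee H_4(\xi_1)$ is $\asymp\eps^2$.
\end{proof}

These statistics are unbounded, so their means alone do not bound $d$ from below. The Hellinger estimate in Theorem \ref{upper} supplies what is missing.

\begin{theorem}\label{lower}
Let $n\ge5$ and $\Tr(AA^\top)=n$. Let $m\ge1$, and let $0=t_0<\dots<t_m$ have gaps at most one. Then $d\asymp\min(1,\eta)$.
\end{theorem}

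\begin{proof}
Only the lower bound remains. Let $\eta_k$ be the value of $\eta$ for the times $t_0,\dots,t_k$. Then $\eta_1\le1$. Adding $t_k$ raises $N$, which was at least $k$, by at most $2k+1$, so $\eta_k\le2\eta_{k-1}$. Thus if $\eta>1$, some $\eta_k$ with $k\ge1$ lies in $(1/2,1]$. Discarding observations cannot increase $d$, so we may assume $\eta\le1$.

It is enough to find a statistic $F$ with
\begin{equation}\label{want}
\int F\,d\gamma=0,\qquad \Big|\int F\,d\mu\Big|\asymp\eta,\qquad \int F^4\,d(\mu+\gamma)\lesssim1.
\end{equation}
Indeed, two applications of the Cauchy--Schwarz inequality and Theorem \ref{upper} then give
\[ \eta^2\lesssim d\int F^2|\ell-1|\,d\gamma\le d\,d_H\Big(\int F^4(\sqrt\ell+1)^2d\gamma\Big)^{1/2}\lesssim d\,\eta. \]

We group the steps into blocks. If $t_m<2$ there is one block. Otherwise choose $0=k_0<\dots<k_K=m$ with $2\le t_{k_l}-t_{k_{l-1}}\le5$, by cutting greedily and joining any remainder to the last block. Let $I_l=\{k_{l-1}+1,\dots,k_l\}$ be the $l$th block and $m_l$ its size. If $m\ge2$, then every $m_l\ge2$. Times in blocks $l$ and $l'$ are at least $2(|l-l'|-1)$ apart, so $N\asymp\sum_lm_l^2$. In particular, $\eta\le1$ gives $m_l\lesssim n^2$.

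By \eqref{H2}, $\|\ee_{k-1}H_2(\xi_k)\|_8\lesssim1/n$. Subtract these conditional means and apply Burkholder's inequality. For every $I\subseteq I_l$ this gives
\begin{equation}\label{block}
\Big\|\sum_{k\in I}H_2(\xi_k)\Big\|_8+\Big\|\sum_{k\in I}H_2(W_{t_{k-1}})H_2(\xi_k)\Big\|_4\lesssim\sqrt{m_l}+\frac{m_l}n\lesssim\sqrt{m_l}.
\end{equation}
By reversibility the first norm obeys the same bound with $\tilde\xi_k$ in place of $\xi_k$. These bounds also hold for the process $X$, for which the conditional means vanish.

Suppose first that $(m+1)\kappa^2\ge C_0^2N/n^4$. Then $\eta\asymp\sqrt m\,\kappa$, and $\kappa\ge C_0n^{-2}$ because $N\ge m+1$. Take
\[ F=m^{-1/2}\sum_{k=1}^mH_2(W_{t_{k-1}})H_2(\xi_k). \]
Its Gaussian mean is zero, and part 1 of Lemma \ref{means} gives $|\ee F|\asymp\eta\le1$. The fourth moment bound in \eqref{want} follows from \eqref{block} and, if there are several blocks, Lemma \ref{mix}.

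In the remaining case $\eta\asymp\sqrt N/n^2$. If $m=1$, then $F=H_4(\xi_1)-\lambda H_4(\xi_0)$ satisfies \eqref{want}, by part 3 of Lemma \ref{means} and $\|\xi_j\|_{16}\lesssim1$. If $m\ge2$, split $I_l$ into its first $\lfloor m_l/2\rfloor$ elements $I_l^-$ and the rest $I_l^+$. Take
\[ F=N^{-1/2}\sum_lG_l,\qquad G_l=\sum_{j\in I_l^-}H_2(\tilde\xi_j)\sum_{k\in I_l^+}H_2(\xi_k). \]
The Gaussian mean of $G_l$ is zero, since each innovation of $X$ is independent of the past. Part 2 of Lemma \ref{means} gives $\ee G_l\asymp m_l^2/n^2$, so $\ee F\asymp\sqrt N/n^2\asymp\eta$. By \eqref{block}, $\|G_l\|_4\lesssim m_l$ under both laws. Lemma \ref{mix} now gives the last part of \eqref{want}.
\end{proof}

We end with the special cases announced in the introduction.

\begin{cor}
Let $n\ge5$, $\Tr(AA^\top)=n$ and $m\ge1$, and let all gaps be at most one.
\begin{enumerate}
\item The supremum of $d$ over $A$ is $\asymp\min(1,\sqrt m/n)$.
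\item If $m=1$, then $d\asymp\kappa$.
\item If $t_j=j$, then $d\asymp\min(1,\sqrt m\,\kappa)$.
\item If $t_j=j/m$, then $d\asymp\min(1,\sqrt m\,\kappa+m/n^2)$. Along any sequence of matrices with $n\to\infty$, this tends to zero if and only if $m=o(n^2)$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{lower} and $n^{-2}\le\kappa\le n^{-1}$. For part 1, a rank one matrix has $\kappa=1/n$, and $N/n^4\le(m+1)/n^2$ whenever $m+1\le n^2$. In parts 2, 3 and 4 we have $N\asymp1$, $N\asymp m$ and $N\asymp m^2$ respectively.
\end{proof}

\end{document}
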